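# Dimension-Free Rounding and Decoupling for Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Solvers for order-$m$ hypergraph matching replace the unknown permutation by a doubly stochastic matrix or by $m$ separate permutations. For a real affinity tensor, either replacement can distort the score without bound. We show that on $n\ge 4m$ nodes the distortion can be bounded independently of $n$. We first rewrite the tensor by a linear, parameter-free rule that changes the score of no permutation. Both relaxed scores then deviate from the average score by at most $C^m$ times the largest absolute deviation of a permutation, where $C$ is an absolute constant. If a doubly stochastic matrix is shrunk toward the barycenter by a fixed factor below $1/8$, it can be rounded in $O(n^2)$ expected time, with a bias of $O_m(1/n)$ relative to the range of the score. For partial matchings and conflict-free tensors, rounding is exactly unbiased up to the sharp shrinking factor $1/4$. We also prove a two-sided decoupling inequality for permutation statistics of every order $m\le n/4$, with values in any normed space. Its constants have the optimal growth in $m$, up to the value of $C$.**

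***Index Terms*—Birkhoff polytope, decoupling, hypergraph matching, permutation statistics, randomized rounding.**

## I. Introduction

Matching two hypergraphs amounts to maximizing a polynomial of degree $m$ over permutation matrices. Most solvers work on a larger domain. Continuous methods [2], [3] move through the doubly stochastic matrices and round at the end. Discrete methods [1], [5] keep $m$ permutations, one for each argument of the affinity tensor, and update them in turn by linear assignment.

For $m=1$, the Birkhoff–von Neumann theorem shows that nothing is lost by relaxing. This paper asks what remains true for $m\ge2$.

### A. Motivation for Dimension-Free Guarantees

Yan, Li, Li, and Cao [1] identify a weakness on each side. The rounding step of continuous methods has no accuracy guarantee. Their own discrete iteration can end in a cycle of $m$ different permutations, whose multilinear score need not reflect the true objective. They break the cycle by adding terms that are constant on permutations.

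The freedom to add such terms suggests a question. Among the tensors that give the same scores to permutations, is there one for which relaxed scores are always meaningful?

A useful answer must allow negative entries. Affinities often share a large common offset, so a constant fraction of the raw score may be less than a random permutation achieves. Subtracting the average produces a signed problem. The usual rounding argument shows only that each hyperedge survives with *at least* a certain probability, and this is no longer enough.

### B. Outline of Our Method

We use a random matching in which compatible edges are *exactly* independent. It rounds a fractional matrix to a partial matching without bias. To obtain a full permutation, we start from a uniformly random one and let the random matching select disjoint swaps. The expected score is then a polynomial of degree at most $m$ in the fractional matrix. We compute this polynomial exactly and invert the small distortion that it introduces.

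### C. Contribution

1) For partial matchings and conflict-free tensors of any sign, we give an unbiased rounding after shrinking by a factor $t\le1/4$. The threshold is sharp (Theorem 1).
2) For permutations and $n\ge4m$, we use a *harmonic relaxation* of the tensor. It admits a nearly unbiased rounding after shrinking by $t\le1/8$ (Theorem 2). Without shrinking, it bounds the absolute deviation of every fractional solution and every $m$-cycle within a factor $C^m$ (Theorem 3).
3) Under the same assumption, a statistic of one random permutation and its harmonic relaxation at $m$ independent permutations dominate each other in every convex moment, with constants independent of $n$ (Theorem 4).

These results concern the loss caused by relaxing. They do not assert that a particular solver finds the optimum of the relaxation.

## II. Related Work

### A. Rounding of Assignment Relaxations

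Arora, Frieze, and Kaplan [6] round fractional assignments with additive error $o(n^m)$ when the entries are bounded; see [7] for recent developments. This is informative for dense instances whose scores vary on the scale $n^m$. For nonnegative affinities, constant factors follow from sampling and deleting conflicts, as in contention resolution [8], or from splitting the nodes at random [9]. These arguments rely on nonnegativity.

### B. Discrete and Multilinear Methods

The method of [4] interleaves linear assignment with line search. The methods of [1] and [5] add a penalty that favors agreement among the $m$ permutations. With a sufficiently large penalty, the multilinear and original maxima coincide [5]. The required weight depends on the tensor, and the penalty lowers the scores of other points. We seek a linear rule that controls the score in both directions.

### C. Decoupling and Permutation Statistics

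Two-sided decoupling is classical for independent variables [14], [15]. Dimension-free comparisons between discrete and continuous maxima are known for product sets [22]. Permutations do not have this product structure.

Permutation statistics of order two are studied in [16], and a form of decoupling for them is developed in [17]. Couplings with product spaces underlie the hypercontractive inequalities of [18], [19]. Representations by coefficients with zero marginal sums appear in [16], [18], [20]. Bollobás and Scott [21] use differences along disjoint transpositions to bound the discrepancy of hypergraphs. We borrow both devices.

Our random matching is Shearer's measure [10], [12] on a line graph. Its existence follows from the Heilmann–Lieb recursion [11], and we do not claim it as new. Our sampler follows the idea of recursive lazy sampling in [13].

### D. Open Issues

To our knowledge, earlier work gives no dimension-free bound on either relaxation for arbitrary signed scores of order $m$. Nor are we aware of a two-sided comparison with $m$ independent permutations for general $m$. We prove both.

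## III. Main Method and Theory

### A. General Formulation

We identify a permutation $\sigma$ of $[n]$ with the matrix having ones in the cells $(i,\sigma(i))$, and a cell with its matrix unit. Let $\mathcal B$ be the set of doubly stochastic matrices. Let $\mathcal B^-$ be the set of nonnegative matrices with row and column sums at most one. The barycenter $U\in\mathcal B$ has all entries $1/n$.

A tensor of order $k$ has entries $H(i;a)$ with $i,a\in[n]^k$. We write

$$H[X_1,\dots,X_k]=\sum_{i,a}H(i;a)\prod_{s=1}^k (X_s)_{i_sa_s},\qquad H[X]=H[X,\dots,X].$$

It is *supersymmetric* if this multilinear form is symmetric. A *score of order $m$* is a function $f(\sigma)=H[\sigma]$ on permutations, with $H$ of order $m$. Lower orders are included because $\langle U,\sigma\rangle=1$. For real $f$, let $\mu$ be its mean over all permutations, and put

$$R(f)=\max_\sigma|f(\sigma)-\mu|.$$

We write $(x)_j=x(x-1)\cdots(x-j+1)$ and $X^S=\prod_{e\in S}X_e$. The letter $C$ denotes an absolute constant that may change between occurrences. Running times count arithmetic operations and exact random choices.

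### B. Short Note on Harmonic Tensors

**Definition 1:** A tensor is *conflict-free* if $H(i;a)=0$ whenever $i$ or $a$ has a repeated entry. It is *harmonic* if it is supersymmetric and conflict-free, and its sum over any one of its $2k$ indices is zero. Constants are harmonic of order zero.

**Proposition 1:** Let $n\ge4m$. Every score of order $m$ has a unique expansion

$$f(\sigma)=\sum_{k=0}^m H_k[\sigma]\tag{1}$$

with $H_k$ harmonic of order $k$. The expansion is linear in $f$, has $H_0=\mu$, and can be computed from $H$ in time $n^{O(m)}$.

*Proof:* A monomial with a repeated row or column either vanishes on permutations or reduces to a lower order. Consider, then, a supersymmetric conflict-free tensor of order $k$.

Among functions on injective $k$-tuples, take the subspace with zero sum in every coordinate. Its orthogonal complement is spanned by functions that ignore some coordinate. Project the tensor orthogonally onto this subspace, in both $i$ and $a$. The result is harmonic.

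The remainder is a sum of arrays, each ignoring one index on injective tuples. If an array ignores $a_s$, its score $\sum_iG(i;\sigma(i))$ has order $k-1$. If it ignores $i_s$, the same follows by summing over $a$ instead. Induction gives existence and the running time.

Uniqueness and $H_0=\mu$ follow from Lemmas 2 and 4 in the Appendix. ∎

**Definition 2:** The *harmonic relaxation* of $f$ is the supersymmetric tensor of order $m$ given by

$$H^\natural[X_1,\dots,X_m]=\sum_{K\subseteq[m]}\binom m{|K|}^{-1}H_{|K|}[X_s:s\in K]\prod_{s\notin K}\langle U,X_s\rangle .$$

Thus $H^\natural[\sigma]=f(\sigma)$ for every permutation. A harmonic form vanishes when one argument is $U$. Hence, for $X\in\mathcal B$,

$$H^\natural[tX+(1-t)U]=\sum_k t^kH_k[X].\tag{2}$$

### C. Proposed Rounding Algorithms

We begin with the random matching. For an edge set $E$, let $E-v$ be $E$ without the edges at $v$.

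**Algorithm 1** Independent Matching
```
Input: weights p on a graph, summing to at most 1/4 at each vertex
1: M = ∅; D = ∅; V = all vertices
2: while V is not empty do
3:    E = edges inside D ∪ V that meet D; take the first v in V
4:    pick u in V\{v} with probability 4p(uv), or else pick nothing
5:    if u was picked and Coin(E,v) = Coin(E−v,u) = 1 then
6:       add uv to M and remove u, v from V
7:    else move v from V to D
8: return M

Coin(E,v):
1: with probability 1/2 return 1
2: pick an edge uv of E with probability 4p(uv), or else return 0
3: return Coin(E−v,u) · Coin(E,v)
```

**Lemma 1:** Suppose that nonnegative edge weights on $N$ vertices sum to at most $\theta/4$ at each vertex, where $\theta\le1$. There is a random matching $M$ with

$$\Pr(S\subseteq M)=p^S\quad\text{for every matching }S.\tag{3}$$

If $\theta<1$, Algorithm 1 samples it in expected time $O(N^2/(1-\theta))$.

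*Proof:* Let $Z(E)=\sum_S(-1)^{|S|}p^S$, summed over matchings $S\subseteq E$. Then

$$Z(E)=Z(E-v)-\sum_{u:\,uv\in E}p_{uv}Z(E-v-u).\tag{4}$$

Induction on $|E|$ gives $Z(E)>0$ and $1/2\le Z(E)/Z(E-v)\le1$. Indeed, the subtracted sum is at most $\frac14\cdot2Z(E-v)$.

For a matching $S$, let $E_S$ consist of the edges sharing no vertex with $S$. Set

$$\Pr(M=S)=p^SZ(E_S)=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}p^{S'},$$

where $S'$ ranges over matchings. These numbers are nonnegative. Möbius inversion gives (3), and the case $S=\emptyset$ shows that they sum to one.

For the sampler, put $q(E,v)=Z(E-v)/(2Z(E))$. Equation (4) becomes

$$q(E,v)=\frac12+\frac12\sum_{u:\,uv\in E}4p_{uv}\,q(E-v,u)\,q(E,v).$$

A call to Coin makes at most $\theta$ immediate recursive calls in expectation. Its expected total number of calls is therefore at most $1/(1-\theta)$. Its success probability satisfies the displayed equation, so it equals $q(E,v)$ by induction on $|E|$.

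In the main loop, condition on the chosen edges being present and the vertices of $D$ being unmatched. By inclusion–exclusion, this event has probability $p^MZ(E)$. The conditional probability of $uv$ is therefore

$$p_{uv}\frac{Z(E-v-u)}{Z(E)}=4p_{uv}\,q(E,v)\,q(E-v,u),$$

which is the probability used by the algorithm. There are at most $N$ rounds, and each call takes $O(N)$ operations. ∎

**Theorem 1:** Let $X\in\mathcal B^-$ and $0\le t\le1/4$. There is a random partial permutation matrix $M$ such that

$$\mathbb E\,H[M]=H[tX]$$

simultaneously for all real conflict-free tensors of all orders. For $t<1/4$, it can be sampled in expected time $O(n^2/(1-4t))$. For every $t>1/4$, the assertion fails for some $n$ and $X$.

In particular, for a conflict-free tensor of order $m$, the maximum over $\mathcal B^-$ is at most $4^m$ times the maximum over partial permutations.

*Proof:* Apply Lemma 1 to the bipartite graph of rows and columns, with weights $tX$.

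For sharpness, suppose that the assertion always holds for some $t>1/4$. Delete the edges of $M$ independently to obtain (3) with weights $t'X$, where $1/4<t'<t$. The matching is now empty with positive probability. Thus $Z(E)=\Pr(M\cap E=\emptyset)>0$ for every $E$.

Choose $d$ with $s=t'd/(d+1)>1/4$. Let $X$ have weight $1/(d+1)$ on the edges of a complete $d$-ary tree. For a subtree $E_h$ of height $h$, put $y_h=Z(E_h)/Z(E_h-\text{root})>0$. Then $y_0=1$, and (4) gives

$$y_{h+1}=1-s/y_h\le y_h-(2\sqrt s-1).$$

This is impossible in a sufficiently tall tree. ∎

Completing a partial matching adds terms of uncontrolled sign. Algorithm 2 avoids this by working with a full permutation throughout.

**Algorithm 2** Swap Rounding
```
Input: a doubly substochastic matrix X and 0 ≤ t ≤ 1/8
1: draw a uniformly random permutation ρ
2: for rows i ≠ j set p(ij) = t·X(i,ρ(j)) + t·X(j,ρ(i))
3: draw a matching M on the rows with the law of Lemma 1
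4: exchange the values ρ(i) and ρ(j) for every ij in M
5: return the resulting permutation σ
```

The weights sum to at most $2t$ at each row. The law is therefore defined for $t\le1/8$. For $t<1/8$, the expected time is $O(n^2/(1-8t))$. The algorithm never reads the tensor.

**Theorem 2:** Let $n\ge4m$, $X\in\mathcal B$, and $0\le t\le1/8$. The output of Algorithm 2 satisfies

$$\Big|\,\mathbb E f(\sigma)-H^\natural[tX+(1-t)U]\,\Big|\le \frac{C_m}{n}R(f)$$

for every real score $f$ of order $m$, where $C_m$ depends only on $m$.

The next theorem needs no shrinking.

**Theorem 3:** Let $n\ge4m$. Every real score of order $m$ satisfies

$$R(f)\le\max_{X_1,\dots,X_m\in\mathcal B}\big|H^\natural[X_1,\dots,X_m]-\mu\big|\le C^mR(f).\tag{5}$$

Moreover, given only $X_1,\dots,X_m\in\mathcal B$, one can sample a permutation $\sigma$ such that

$$\mathbb E|f(\sigma)-\mu|\ge C^{-m}\big|H^\natural[X_1,\dots,X_m]-\mu\big|$$

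for all such $f$. The expected time is polynomial in $n$ for fixed $m$.

Equal arguments give the continuous relaxation. Permutation arguments give the multilinear score of an $m$-cycle. The comparison extends from maxima to convex moments and to vector-valued scores, for which (1) is applied coordinatewise.

**Theorem 4:** Let $n\ge4m$, and let $f$ be a score of order $m$ with values in a normed space. Let $\sigma,\pi_1,\dots,\pi_m$ be independent uniform permutations, and put $Y=H^\natural[\pi_1,\dots,\pi_m]$. For every convex nondecreasing $\Phi:[0,\infty)\to\mathbb R$,

$$\mathbb E\,\Phi\big(C^{-m}\|Y\|\big)\le\mathbb E\,\Phi\big(\|f(\sigma)\|\big)\le\mathbb E\,\Phi\big((Cm)^m\|Y\|\big).\tag{6}$$

Theorems 2–4 are proved in the Appendix.

### D. The Second-Order Case

Let $A$ and $B$ be adjacency matrices of regular undirected graphs on $n\ge8$ nodes, and let $f(\sigma)=\langle A,\sigma B\sigma^T\rangle$. Subtract each graph's edge density from its off-diagonal entries to obtain $\bar A$ and $\bar B$. Then $H_1=0$ and $H_2(i,j;a,b)=\bar A_{ij}\bar B_{ab}$.

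The operator $T$ of the Appendix acts on this tensor as the scalar $(n-1)/(n-3)$. Lemma 4 therefore gives the exact formula

$$\mathbb Ef(\sigma)-\mu=t^2\,\frac{(n-1)(n-2)}{n(n-3)}\,\langle\bar A,X\bar BX^T\rangle .$$

In this case the guarantee is one-sided and has no error term. The relaxed advantage over a random assignment is at most $64$ times the best advantage of a permutation.

### E. Other Consequences

The first part of the following corollary is an analogue, for every order, of Hoeffding's comparison between sampling with and without replacement [23]. It makes moment bounds for independent $U$-statistics, such as [24], available for permutation statistics. The second part is a Bohnenblust–Hille inequality for permutations.

**Corollary 1:** Let $n\ge4m$.

1) In the setting of Theorem 4, let $\varphi_1,\dots,\varphi_m$ be independent uniformly random maps $[n]\to[n]$, viewed as matrices. Then
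$$\mathbb E\,\Phi(\|f(\sigma)\|)\le\mathbb E\,\Phi\big((Cm)^m\|H^\natural[\varphi_1,\dots,\varphi_m]\|\big).$$
2) For real $f$, $1\le k\le m$, $r=2k/(k+1)$, and arbitrary permutations $\pi_1,\dots,\pi_k$,
$$\Big(\sum_{i\in[n]^k}\big|H_k\big(i;\pi_1(i_1),\dots,\pi_k(i_k)\big)\big|^r\Big)^{1/r}\le C^mR(f).$$

*Proof:* 1) Given a random map $\varphi$, keep one uniformly chosen preimage of each value. Complete these cells uniformly to a permutation $\pi$. By symmetry, $\pi$ is uniform and $\mathbb E[\varphi\mid\pi]=\lambda\pi+(1-\lambda)U$ for some $\lambda$.

The expected number of agreements is $n-n(1-1/n)^n$. It follows that $\lambda=1-(1-1/n)^{n-1}\ge1/2$. In the identity

$$\pi=\lambda^{-1}\mathbb E[\varphi\mid\pi]-(\lambda^{-1}-1)\mathbb E\varphi,$$

the absolute values of the coefficients sum to at most $3$. Jensen's inequality thus replaces each $\pi_s$ in (6) by $\varphi_s$, at a factor of $3$ per argument.

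2) Consider the form $H_k[\operatorname{diag}(z_1)\pi_1,\dots,\operatorname{diag}(z_k)\pi_k]$ for $z_s\in[-1,1]^n$. Split each $z_s$ into its positive and negative parts. Lemma 5, applied to $f-\mu$, bounds the form by $C^mR(f)$. The multilinear Bohnenblust–Hille inequality [25] states that the $\ell_r$ norm of the coefficients of a real $k$-linear form is at most $C^k$ times its maximum on these cubes. ∎

## IV. Examples and Discussion

The following examples show why the hypotheses and constants take their stated form. For $b\le n/2$, put

$$z_b(X)=\tfrac12\big(X_{2b-1,2b-1}+X_{2b,2b}-X_{2b-1,2b}-X_{2b,2b-1}\big).$$

On permutations, $|z_b|\le1$, and every pattern of values $\pm1$ occurs. A homogeneous polynomial in the $z_b$ with no repeated variable in any monomial has a harmonic tensor.

*1) Some Relaxation Is Necessary:* The conflict-free polynomial $X_{11}\sum_{b\ne1}(X_{2b}-X_{3b})$ equals $X_{11}(X_{31}-X_{21})$ on $\mathcal B$. It vanishes on all permutations, but is nonzero at points arbitrarily close to $U$. Thus Theorems 2 and 3 fail for the unmodified tensor.

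*2) Some Shrinking Is Necessary in Theorem 2:* Let $X$ be the midpoint of the identity and the cycle $(1\,2\,3\,4)$. Suppose that some rounding satisfied the bound for $m=2$ and $t=1$. Testing bounded linear scores shows that, on the first four rows, it agrees with each of these two permutations with probability $1/2+O(1/n)$. For $f=z_1z_2$, this gives $\mathbb Ef=5/8+O(1/n)$. However, $H^\natural[X]=1/16$.

*3) Absolute Values Are Necessary for $m$-Cycles:* Let $f=-N^{-2}\sum_{b\ne b'}z_bz_{b'}$, with $b,b'\le N$. Then $\mu=0$ and $f\le1/N$. The bilinear score at the all-plus and all-minus permutations is $1-1/N$.

*4) Exponential Growth Is Necessary:* Let $m=8k$. Let $\bar z$ and $\bar z'$ be the averages over two disjoint groups of $N$ variables, and put $y_\pm=(\bar z\pm\bar z')/2$. Then $|y_+|+|y_-|\le1$. As in examples for polarization on $\ell_1^2$ [26], consider

$$P=\big(y_+y_-(y_+^2-y_-^2)\big)^{2k},\qquad |P|\le108^{-k}.$$

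The points $(y_+,y_-)=(1,0)$ and $(0,1)$ come from permutations. At $4k$ copies of each, the symmetric multilinear form of $P$ has absolute value

$$\binom{2k}{k}\Big/\binom{8k}{4k}\ge64^{-k}.$$

Deleting monomials with a repeated $z_b$ makes the tensor harmonic and changes both quantities by $O_m(1/N)$. Hence no factor smaller than $(27/16)^{m/8}$ works in (5) for all $n$. Taking $\Phi(x)=x^p$ with $p\to\infty$ gives the same conclusion for the left side of (6).

*5) Factorial Growth Is Necessary on the Right of (6):* Take $f=m!\prod_{b\le m}2z_b$. Then $Y$ is the permanent of the matrix $(2z_b(\pi_s))_{b,s}$. The event $|Y|>1$ requires at least $m+1$ hits in a fixed set of cells, so it has probability $O_m(n^{-m-1})$. In contrast, $\Pr(|f|\ge m!)\ge n^{-m}$. Taking $\Phi(x)=(x-\kappa)_+$ and $n\to\infty$ rules out every factor $\kappa<m!$.

## V. Conclusion

For $n\ge4m$, one linear rewriting of the affinity tensor controls both the continuous and the multilinear relaxation, independently of the number of nodes. The same construction gives a fast rounding procedure and a decoupling theorem for permutations.

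We have not optimized the absolute constants, and those produced by the proofs are large. The best shrinking factor in Theorem 2 remains open. So does the question of whether a different rounding can remove its error term.

## Appendix

We first compute the effect of Algorithm 2 on a harmonic tensor and then invert it. Throughout, $n\ge4m$ and $1\le k\le m$.

For $\tau\in S_k$, put $(\tau H)(i;a)=H(i;a\circ\tau)$. Extend this action linearly to the group algebra $\mathbb R[S_k]$. Central elements preserve harmonicity. Define the central elements

$$T=\sum_{J\subseteq[k]}\frac1{(n-k)_{|J|}}\sum_{\tau\in\operatorname{Sym}(J)}\tau,\qquad \Theta=\gamma T^2,\qquad \gamma=\frac{(n-k)_k}{(n)_k}\ge(2/3)^k.$$

Their dependence on $k$ is understood. We set $\Theta=1$ in order zero.

Let $s(\tau)$ be the number of points moved by $\tau$, and put

$$\|c\|_*=\sum_\tau|c_\tau|\,\big(n/(4k)\big)^{s(\tau)}.$$

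This norm is submultiplicative, since $n\ge4k$ and $s(\tau\tau')\le s(\tau)+s(\tau')$.

**Lemma 2:** $T$ is invertible and $\|T^{-1}\|_*\le2$. Hence $\|\Theta^{-1}\|_*\le4(3/2)^k$.

*Proof:* If $s(\tau)=j$, then

$$T_\tau=\sum_{l=0}^{k-j}\binom{k-j}{l}\frac1{(n-k)_{j+l}}\le(2/n)^j\,T_{\rm id},$$

because every factor in these falling factorials is at least $n/2$. At most $k^j$ permutations move $j$ points. Therefore

$$\|T/T_{\rm id}-1\|_*\le\sum_{j\ge2}2^{-j}=\tfrac12.$$

The geometric series and $T_{\rm id}\ge1$ finish the proof. ∎

**Lemma 3:** Let $H$ be harmonic of order $k$. Let $i,a$ be injective $k$-tuples, with underlying sets $I,A$.

1) If $|I'|<k$, the average of $H$ over row relabelings that fix $I'$ pointwise is zero.
2) Let $j,b$ be independent uniform injective $k$-tuples outside $I,A$, respectively. Put $\Delta_s=(e_{i_s}-e_{j_s})(e_{a_s}-e_{b_s})^T$. Then $\mathbb E\,H[\Delta_1,\dots,\Delta_k]=(T^2H)(i;a)$.
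3) For uniform $\sigma$, we have $\mathbb E\big[H[\sigma]\mid\sigma(i)=a\big]=k!\,(TH)(i;a)$.

*Proof:* 1) The average is harmonic. If it is nonzero, choose a nonzero entry with as many row indices in $I'$ as possible. Some row index lies outside $I'$. Sum over that index. Values in $I'$ contribute zero by maximality, and repeated indices contribute zero. All other values contribute the same nonzero amount by invariance. This contradicts the zero sum.

2) Fix the column indices, and let $g$ be the resulting function of the row indices. Expand its multilinear form at the vectors $e_{i_s}-e_{j_s}$. The term that uses $j_s$ exactly for $s\in J$ has expectation

$$\frac{(-1)^{|J|}}{(n-k)_{|J|}}\sum_{j_J\in([n]\setminus I)^J}g(i_{J^c},j_J)=\frac1{(n-k)_{|J|}}\sum_{j_J\in I^J}g(i_{J^c},j_J),$$

where we used the zero sums in each coordinate of $J$. Only the tuples $i\circ\tau$ with $\tau\in\operatorname{Sym}(J)$ survive on the right.

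Repeat this calculation for the columns. The result is $\sum_{\tau,\tau'}T_\tau T_{\tau'}H(i\circ\tau;a\circ\tau')$. This equals $(T^2H)(i;a)$ by supersymmetry and $T_\tau=T_{\tau^{-1}}$.

3) Write $\sigma=S+\sigma'$, where $S$ consists of the prescribed cells. Expand $H[\sigma]$ according to the set $J$ of arguments equal to $\sigma'$. Since $H$ is conflict-free, taking expectations replaces these arguments by $\mathbf 1_{I^c}\mathbf 1_{A^c}^T$ and divides by $(n-k)_{|J|}$. The zero sums allow us to replace that matrix by $\mathbf 1_I\mathbf 1_A^T$.

The surviving entries are $H(i\circ\omega;a\circ\omega\circ\tau)$, with $\omega\in S_k$ and $\tau\in\operatorname{Sym}(J)$. Summing gives $k!\,(TH)(i;a)$. ∎

**Lemma 4:** For any expansion (1), any $X\in\mathcal B^-$, and $0\le t\le1/8$, Algorithm 2 satisfies

$$\mathbb Ef(\sigma)=\sum_{k=0}^m t^k(\Theta H_k)[X].\tag{7}$$

*Proof:* For a matching $N$ on the rows, let $\rho^N$ be the result of performing its swaps on $\rho$. Put

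$$\partial_Nf(\rho)=\sum_{N'\subseteq N}(-1)^{|N\setminus N'|}f(\rho^{N'}).$$

Then $f(\rho^M)=\sum_{N\subseteq M}\partial_Nf(\rho)$. By (3),

$$\mathbb E[f(\sigma)\mid\rho]=\sum_Np^N\partial_Nf(\rho).$$

Expand $p^N$ by choosing one of the two cells in each edge weight. These choices correspond bijectively to matchings $S=\{(i_s,a_s)\}$ of cells, with row set $I$ and column set $A$, such that $\rho(I)\cap A=\emptyset$. The corresponding $N$ consists of the pairs $\{i_s,\rho^{-1}(a_s)\}$. Thus

$$\mathbb Ef(\sigma)=\sum_St^{|S|}X^SD_Sf,\qquad D_Sf=\mathbb E\big[\mathbf 1\{\rho(I)\cap A=\emptyset\}\,\partial_Nf(\rho)\big].$$

By linearity, assume that $f(\sigma)=H[\sigma]$ with $H$ harmonic of order $k$.

If $|S|>k$, then $\partial_Nf=0$. Indeed, disjoint swaps add fixed matrices to $\rho$, so the score has degree at most $k$ in their indicators.

If $|S|<k$, the signed measure defining $D_S$ is invariant under row relabelings that fix $I$ pointwise. Hence $D_Sf=0$ by Lemma 3(1).

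If $|S|=k$, then $\partial_Nf=k!\,H[\Delta_1,\dots,\Delta_k]$, with $j_s=\rho^{-1}(a_s)$ and $b_s=\rho(i_s)$. The event $\rho(I)\cap A=\emptyset$ has probability $\gamma$. On this event, $j$ and $b$ have the law in Lemma 3(2), since every admissible pair prescribes exactly $2k$ cells of $\rho$. Hence $D_Sf=k!\,(\Theta H)(i;a)$. Summing over unordered $S$ gives (7). ∎

Setting $t=0$ gives $H_0=\mu$. If $f=0$, then (7) forces every $\Theta H_k$ to vanish, because $\mathcal B^-$ has nonempty interior. Lemma 2 then gives $H_k=0$. This completes Proposition 1.

We say that a linear functional $L$ on scores of order $m$ has *cost* $\kappa$ if

$$L(f)=\mathbb E[Wf(\sigma)]\quad\text{for all }f,\qquad |W|\le\kappa,$$

where the real weight $W$ and the permutation $\sigma$ are sampled without reference to $f$, in expected polynomial time for fixed $m$.

If $L_r$ has cost $\kappa_r$, a sum $\sum_rc_rL_r$ with polynomially many terms has cost $\sum_r|c_r|\kappa_r$. To see this, choose $r$ with probability proportional to $|c_r|\kappa_r$ and rescale its weight.

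**Lemma 5:** Let $X,X_1,\dots,X_k\in\mathcal B^-$, and let $c\in\mathbb R[S_k]$.

1) The functional $f\mapsto(c\,\Theta H_k)[X]$ has cost $C^m\|c\|_*$.
2) The functionals $f\mapsto H_k[X_1,\dots,X_k]$ and $f\mapsto(T^{-1}H_k)[X]$ have cost $C^m$.

*Proof:* Put $G=\Theta H_k$. By (7), $G[X]$ is the coefficient of $t^k$ in $\mathbb Ef(\sigma)$. Write $t=u/10$ and interpolate at $u=0,1/m,\dots,1$. The absolute coefficients of the $l$th Lagrange polynomial sum to at most $(2m)^m/(l!(m-l)!)$. Their total is at most $(4e)^m$. Thus $G[X]$ has cost $\kappa=(40e)^m$.

Next fix cells $E_1,\dots,E_j$ and consider $G[E_1,\dots,E_j,X,\dots,X]$. It vanishes unless the cells form a matching. In that case, let $X'$ be $X$ with their rows and columns set to zero. Since $G$ is conflict-free,

$$(k)_j\,G[E_1,\dots,E_j,X,\dots,X]=\sum_{J\subseteq[j]}(-1)^{j-|J|}\,G\Big[X'+\sum_{s\in J}E_s\Big].$$

Every matrix on the right lies in $\mathcal B^-$. The functional $G[E_1,\dots,E_j,X,\dots,X]$ therefore has cost $2^j\kappa/(k)_j$.

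Now let $s(\tau)=j$. In $(\tau G)[X]$, expand the $j$ arguments moved by $\tau$ into cells. This gives a combination of the preceding functionals, with nonnegative coefficients of total mass at most $n^j$. Since $(k)_j\ge(k/e)^j$, its cost is at most

$$\frac{(2n)^j\kappa}{(k)_j}\le(8e)^k\kappa\,\big(n/(4k)\big)^j.$$

Summing over $\tau$ proves part 1).

Take $c=\Theta^{-1}$ and $c=T^{-1}\Theta^{-1}$. By Lemma 2, both $H_k[X]$ and $(T^{-1}H_k)[X]$ have cost $C^m$. Finally,

$$H_k[X_1,\dots,X_k]=\frac{k^k}{k!}\sum_{J\subseteq[k]}(-1)^{k-|J|}H_k\Big[\frac1k\sum_{s\in J}X_s\Big].$$

This increases the cost by a factor of at most $(2e)^k$. ∎

**Proof of Theorem 3:** By Definition 2 and Lemma 5, the functional $f\mapsto H^\natural[X_1,\dots,X_m]$ has cost $C^m$. Applying it to $f-\mu$ gives

$$\big|H^\natural[X_1,\dots,X_m]-\mu\big|\le C^m\,\mathbb E|f(\sigma)-\mu|\le C^mR(f).$$

The other inequality in (5) follows by taking all arguments equal to one permutation. ∎

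**Proof of Theorem 2:** Assume $\mu=0$ and write $R=R(f)$. Implied constants in this proof depend on $m$. Fix $k\ge1$, and put $G=\Theta H_k$ and $c=1-\Theta^{-1}$. By (2) and (7), it suffices to show

$$|(cG)[X]|=O(R/n)\quad\text{on }\mathcal B.$$

The tensor $cG$ is harmonic. By Theorem 3, it is enough to prove this bound at permutations. After relabeling columns, it is enough to prove it at the identity.

Coefficientwise, $\Theta=1+O(1/n)$, so $c_{\rm id}=O(1/n)$. Lemma 2 gives $c_\tau=O(n^{-s(\tau)})$ for $\tau\ne{\rm id}$. Lemma 5 gives $|G[X]|=O(R)$ on $\mathcal B^-$. It therefore remains to prove

$$|(\tau G)[{\rm id}]|=O(n^{j-1}R),\qquad j=s(\tau)\ge2.\tag{8}$$

By supersymmetry, assume that $\tau$ moves the points $1,\dots,j$. Choose $r=\lfloor n/(2j)\rfloor$ disjoint injective $j$-tuples $b_1,\dots,b_r$ uniformly at random. Let $Q$ be the set of unused indices, so $|Q|\ge n/2$. Let $I_Q$ be the diagonal indicator matrix of $Q$. Let $B_l$ be the sum of the $j$ cells $E_{l,s}=(b_{l,s},b_{l,\tau(s)})$.

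For independent Bernoulli variables $\xi_l$ of mean $\zeta$, and $v\in[0,1]$, consider

$$P(\zeta,v)=\mathbb E\,G\Big[I_Q+v\sum_l\xi_lB_l\Big].$$

The argument always lies in $\mathcal B^-$. Thus $P$ is bounded by $O(R)$ on $[0,1]^2$. It is a polynomial of degree at most $k$ in each variable, so all its coefficients are $O(R)$.

The coefficient of $\zeta v^j$ comes from using all the cells of exactly one $B_l$. It equals

$$(k)_j\sum_l\mathbb E\,G[E_{l,1},\dots,E_{l,j},I_Q,\dots,I_Q]=(k)_j\,\frac{r\,(|Q|)_{k-j}}{(n)_k}\,(\tau G)[{\rm id}].$$

The factor multiplying $(\tau G)[{\rm id}]$ is of order $n^{1-j}$. This proves (8). ∎

**Proof of Theorem 4:** A representation of cost $\kappa$ applies coordinatewise to vector-valued scores. Let $\alpha$ be an independent uniform permutation, and put $f^\alpha(\sigma)=f(\alpha\circ\sigma)$. Since $\alpha\circ\sigma$ is uniform whatever the law of $\sigma$, Jensen's inequality gives

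$$\mathbb E\,\Phi(\|L(f^\alpha)\|)\le\mathbb E\,\Phi(\kappa\|f(\alpha)\|).\tag{9}$$

The harmonic tensors of $f^\alpha$ are those of $f$ with their columns relabeled.

*Left inequality.* Fix $\pi_1,\dots,\pi_m$ and take $L(f)=H^\natural[\pi_1,\dots,\pi_m]$, which has cost $C^m$. Then

$$L(f^\alpha)=H^\natural[\alpha\circ\pi_1,\dots,\alpha\circ\pi_m].$$

Apply (9), average over the $\pi_s$, and rescale $\Phi$.

*Right inequality for one order.* Fix $k\ge1$ and put $Y_k=H_k[\pi_1,\dots,\pi_k]$. Generate $\sigma$ by Algorithm 2 from $X=(\pi_1+\dots+\pi_k)/k$, with $t=1/8$. We claim that

$$\mathbb E[Y_k\mid\sigma]=\beta\,(TH_k)[\sigma],\qquad \beta=\Big(\frac tk\Big)^k\frac{(n-k)_k}{(n-1)^k}\ge(16k)^{-k}.\tag{10}$$

The joint law is invariant under column relabeling. Hence $\sigma$ is uniform and independent of $(\sigma^{-1}\circ\pi_s)_{s\le k}$. It follows that the left side of (10) is a fixed linear combination of the functions $H_k(i;\sigma(a))$. In particular, it is a score of order $k$.

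By Proposition 1, it suffices to test (10) against $G[\sigma]$ for real harmonic $G$ of order $l\le k$. Lemma 4 gives

$$\mathbb E\big[Y_k\,G[\sigma]\big]=t^l\,\mathbb E\big[Y_k\,(\Theta G)[X]\big].$$

Expand $X$ in each argument. A term that omits some $\pi_s$ has mean zero, because $Y_k$ has mean zero in each argument. Thus the expression vanishes for $l<k$. The corresponding test of the right side of (10) also vanishes, by Lemma 3(1).

For $l=k$, use the identity

$$\mathbb E\langle A,\pi\rangle\langle B,\pi\rangle=\frac{\langle A,B\rangle}{n-1},$$

valid for matrices with zero row and column sums, in each argument. We obtain

$$\mathbb E\big[Y_k\,G[\sigma]\big]=\Big(\frac tk\Big)^k\frac{k!\,\gamma}{(n-1)^k}\langle H_k,T^2G\rangle .$$

On the other hand, expanding $G[\sigma]$ into cells and applying Lemma 3(3) gives

$$\mathbb E\big[(TH_k)[\sigma]\,G[\sigma]\big]=\frac{k!}{(n)_k}\langle T^2H_k,G\rangle .$$

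The operator $T$ is self-adjoint, so these two formulas prove (10).

Apply (9) to the score $(TH_k)[\sigma]$, using the $T^{-1}$ functional of Lemma 5(2) at $X={\rm id}$. Then apply Jensen's inequality to (10). This yields

$$\mathbb E\,\Phi(\|H_k[\sigma]\|)\le\mathbb E\,\Phi\big(C^m\|(TH_k)[\sigma]\|\big)\le\mathbb E\,\Phi\big((Cm)^m\|Y_k\|\big).\tag{11}$$

The comparison of the outer terms is trivial for $k=0$, where $Y_0=\mu$.

*Combining the orders.* Definition 2 and inclusion–exclusion give

$$Y_k=\binom mk\sum_{K\subseteq[k]}(-1)^{k-|K|}\,\mathbb E[Y\mid\pi_s:s\in K].$$

The absolute coefficients sum to $\binom mk2^k\le3^m$. Hence $\mathbb E\,\Phi(\|Y_k\|)\le\mathbb E\,\Phi(3^m\|Y\|)$. Also, by (1) and convexity,

$$\Phi(\|f(\sigma)\|)\le\frac1{m+1}\sum_{k=0}^m\Phi\big((m+1)\|H_k[\sigma]\|\big).$$

Combining these bounds with (11), and rescaling $\Phi$ at each step, proves the right side of (6). ∎
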